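# A Direct Proof of the Input-Filter Safety Theorem for Linear Plants under Actuator Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escudero, Murguia, Massioni and Zamaï gave matrix inequalities for designing a full-order filter that protects a linear plant from actuator attacks. When the normal operation set and the safe set are nondegenerate ellipsoids, the inequalities certify three properties. An ellipsoid of plant and filter states cannot be left while the input respects its bound and the plant operates normally. The projection of that ellipsoid is safe. The distortion due to the filter has $H_\infty$ norm at most a prescribed level. We give a short, self-contained proof of this theorem under the same hypotheses. The matrices in the inequalities form an implicit state-space model of the filtered plant, and each property follows by evaluating one inequality at one explicit vector.

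## I. Introduction

An adversary who controls the link between a controller and its actuators can steer the plant toward dangerous states. Set-theoretic defenses confine the states that such an adversary can reach, for example by tightening actuator limits [2] or redesigning the controller [3]. Escudero, Murguia, Massioni and Zamaï [1] proposed placing a dynamic filter in front of the actuators, an approach continued in [4], [5].

The main result of [1], its Theorem 1, gives sufficient conditions for such a filter to be safe and to have bounded distortion. The proof there relates the synthesis inequalities to analysis conditions through the congruence of Scherer, Gahinet and Chilali [6]. It uses a Schur complement and the bounded-real lemma for the distortion, the S-procedure twice, and a projection formula from [3] together with block matrix inversion. Lin, Chong and Murguia [7, Sec. 4] write this route out in detail for a related theorem. Their treatment of the same safe-set inequality shows that it also takes a second congruence and a further Schur complement. We compare with these two proofs; we have not examined the full texts of [4], [5].

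In this manuscript, we transform the state once and leave the inequalities as they are. In suitable coordinates, the filtered plant and its Lyapunov function are

$$\mathcal Q\dot\eta=\mathcal A\eta+\mathcal Bu_c,\qquad V=\eta^\top\mathcal Q\eta,$$

where $\mathcal Q,\mathcal A,\mathcal B$ are the matrices that appear in the hypotheses. Three substitutions then prove the theorem. The argument needs no intermediate matrix inequality and no external result beyond elementary linear algebra and calculus.

The contribution is this shorter argument, and its ingredients have precedents. The coordinates are those underlying the congruence in [6], and the particular Lyapunov matrix in (12) is the kind used by Masubuchi, Ohara and Suda [8]. Implicit models are a known route to convexity in system identification [9]. Evaluating an inequality at a test vector is how the easy directions of the S-procedure and Schur's criterion [10], and of the Kalman–Yakubovich–Popov lemma [11], are proved.

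Section II sets up the problem. Section III derives the implicit model, Section IV states and proves the theorem, and Section V gives an example that can be checked by hand.

***Notation:*** We write $(a,b)$ for the column obtained by stacking $a$ and $b$. For a real symmetric matrix $P$ and a real or complex vector $v$, we set $P[v]:=v^*Pv$. For $P\succ0$, the ellipsoid $\mathcal E(P,c)$ is the set of real $v$ with $P[v-c]\le1$, and $\mathcal E(P):=\mathcal E(P,0)$. An asterisk in a matrix stands for the block determined by symmetry. For a rational matrix $G$, the norm $\|G\|_{H_\infty}$ is the supremum of the spectral norm $\|G(s)\|$ over $\operatorname{Re}s>0$.

## II. Problem Formulation

### A. System Dynamics

As in [1], the plant is

$$\dot x_p=A_px_p+B_pu_p,\qquad x_p\in\mathbb R^{n_p},\quad u_p\in\mathbb R^m. \tag{1}$$

That paper takes $A_p$ Hurwitz and $(A_p,B_p)$ controllable. Our proof uses neither assumption.

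### B. Adversarial Capabilities

The adversary may replace the controller output by any measurable signal $u_c$ with values in $\mathcal E_u:=\mathcal E(R,\bar u)$, where $R\succ0$. The attack is *stealthy* as long as $x_p$ stays in the normal operation set $\mathcal E_n:=\mathcal E(\Xi_p,\bar\xi_p)$. Its aim is to drive $x_p$ out of the safe set $\mathcal E_s:=\mathcal E(\Psi,\bar\psi)$. The theorem of [1] requires the positive semidefinite matrices $\Xi_p$ and $\Psi$ to be invertible, so we take $\Xi_p\succ0$ and $\Psi\succ0$ throughout.

### C. Safety-Preserving Filters

A filter $\kappa=(A_f,B_f,C_f,D_f)$ with state $x_f\in\mathbb R^{n_p}$ is inserted before the plant:

$$\dot x_f=A_fx_f+B_fu_c,\qquad u_f=C_fx_f+D_fu_c,\qquad u_p=\Gamma_fu_f+\Gamma_cu_c. \tag{2}$$

The diagonal matrices $\Gamma_f$ and $\Gamma_c=I-\Gamma_f$ select the filtered and unfiltered channels. With $\zeta:=(x_p,x_f)$, we abbreviate (1)–(2) as $\dot\zeta=A\zeta+Bu_c$. The distortion is $z:=u_f-u_c$, and $T_{u_c\to z}$ is the transfer matrix from $u_c$ to $z$.

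**Problem 1.** *Given $\gamma\ge0$, find $\kappa$ and $Q\succ0$ such that stealthy attacks cannot drive $\zeta$ out of $\mathcal E(Q)$, the projection of $\mathcal E(Q)$ onto the plant states lies in $\mathcal E_s$, and $\|T_{u_c\to z}\|_{H_\infty}\le\gamma$.*

## III. Preliminary Tool

The design variables are symmetric matrices $X,Y\in\mathbb R^{n_p\times n_p}$ and matrices $\hat A_f,\hat B_f,\hat C_f,\hat D_f$ of the same sizes as $A_f,B_f,C_f,D_f$. They define

$$\mathcal Q:=\begin{bmatrix}X&I\\ I&Y\end{bmatrix},\qquad
\mathcal A:=\begin{bmatrix}A_pX+B_p\Gamma_f\hat C_f&A_p\\ \hat A_f&YA_p\end{bmatrix},\qquad
\mathcal B:=\begin{bmatrix}B_p\Gamma_f\hat D_f+B_p\Gamma_c\\ \hat B_f+YB_p\Gamma_c\end{bmatrix},$$

as well as $\mathcal C_z:=\begin{bmatrix}\hat C_f&0\end{bmatrix}$ and $D_z:=\hat D_f-I$. The filter and the ellipsoid are obtained from them as in [1], [6].

**Definition 1 (Recovered Pair).** *A pair $(Q,\kappa)$ with $Q\succ0$ is recovered from the design variables if, for some blocks $M,N,\tilde X,\tilde Y$,*

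$$Q=\begin{bmatrix}Y&N\\ N^\top&\tilde Y\end{bmatrix},\qquad Q^{-1}=\begin{bmatrix}X&M\\ M^\top&\tilde X\end{bmatrix}, \tag{3}$$

$$\begin{aligned}
\hat A_f&=YA_pX+YB_p\Gamma_fC_fM^\top+NA_fM^\top, &\qquad \hat C_f&=C_fM^\top,\\
\hat B_f&=YB_p\Gamma_fD_f+NB_f, & \hat D_f&=D_f.
\end{aligned} \tag{4}$$

**Lemma 1 (Implicit Model).** *Let $\mathcal Q\succ0$. Then $Z:=Y-X^{-1}\succ0$, and a recovered pair exists. For every recovered pair, the relations*

$$x_p=Xp+q,\qquad x_f=M^\top p \tag{5}$$

*define an invertible change of state from $\eta:=(p,q)$ to $\zeta$, under which*

$$Q[\zeta]=\mathcal Q[\eta]=X^{-1}[x_p]+Z[q], \tag{6}$$

$$\mathcal Q\dot\eta=\mathcal A\eta+\mathcal Bu_c,\qquad z=\mathcal C_z\eta+D_zu_c. \tag{7}$$

*Proof:* Since $X\succ0$, we can complete the square:

$$\mathcal Q[\eta]=X^{-1}[Xp+q]+Z[q]. \tag{8}$$

Taking $p=-X^{-1}q$ shows that $Z\succ0$.

Consider any recovered pair. By (3) and (5), $\zeta=Q^{-1}(p,0)+(q,0)$, so $Q\zeta=(p+Yq,\ N^\top q)$. The upper block reads $Yx_p+Nx_f=p+Yq$, and therefore

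$$\mathcal Q\eta=(x_p,\ Yx_p+Nx_f). \tag{9}$$

It follows that $Q[\zeta]=p^\top x_p+q^\top(Yx_p+Nx_f)=\mathcal Q[\eta]$, which with (8) gives (6). In particular $\zeta=0$ forces $\eta=0$, so (5) is invertible.

Substituting (5) into (1)–(2) gives $z=\hat C_fp+D_zu_c$ and

$$\dot x_p=(A_pX+B_p\Gamma_f\hat C_f)p+A_pq+B_p(\Gamma_f\hat D_f+\Gamma_c)u_c. \tag{10}$$

Multiply (10) by $Y$ and add $N\dot x_f=NA_fM^\top p+NB_fu_c$. By (4),

$$Y\dot x_p+N\dot x_f=\hat A_fp+YA_pq+(\hat B_f+YB_p\Gamma_c)u_c. \tag{11}$$

By (9), equations (10) and (11) are the two rows of $\mathcal Q\dot\eta=\mathcal A\eta+\mathcal Bu_c$.

For existence, take the mutually inverse matrices

$$Q=\begin{bmatrix}Y&-Z\\ -Z&Z\end{bmatrix},\qquad Q^{-1}=\begin{bmatrix}X&X\\ X&X+Z^{-1}\end{bmatrix}. \tag{12}$$

Here $Q[\zeta]=X^{-1}[x_p]+Z[x_p-x_f]$, so $Q\succ0$. Since $M=X$ and $N=-Z$ are invertible, (4) can be solved for $D_f,C_f,B_f,A_f$ in that order. ∎

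## IV. Solution to Problem 1

The inequalities of [1] are built from the following matrices:

$$E'=\begin{bmatrix}\mathcal A^\top+\mathcal A&0&\mathcal B\\ \ast&0&0\\ \ast&\ast&0\end{bmatrix},\qquad
F'=\begin{bmatrix}\mathcal Q&0&0\\ \ast&-1&0\\ \ast&\ast&0\end{bmatrix},$$

$$S'=\begin{bmatrix}0&0&0\\ \ast&1-R[\bar u]&\bar u^\top R\\ \ast&\ast&-R\end{bmatrix},\qquad
T'=\begin{bmatrix}-\mathcal G&\mathcal H&0\\ \ast&1-\Xi_p[\bar\xi_p]&0\\ \ast&\ast&0\end{bmatrix},$$

$$J=\begin{bmatrix}0&-X\Psi\bar\psi&-X\\ \ast&\Psi[\bar\psi]-1&0\\ \ast&\ast&-\Psi^{-1}\end{bmatrix},\qquad
W=\begin{bmatrix}-X&0&0\\ \ast&1&0\\ \ast&\ast&0\end{bmatrix},$$

$$L=\begin{bmatrix}\mathcal A^\top+\mathcal A&\mathcal B&\mathcal C_z^\top\\ \ast&-(\gamma-\epsilon)I&D_z^\top\\ \ast&\ast&-\gamma I\end{bmatrix},\qquad
\mathcal G=\begin{bmatrix}2X-\Xi_p^{-1}&X\Xi_p\\ \ast&\Xi_p\end{bmatrix},\qquad
\mathcal H=\begin{bmatrix}X\Xi_p\bar\xi_p\\ \Xi_p\bar\xi_p\end{bmatrix}.$$

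**Theorem 1** ([1, Theorem 1]). *Consider (1)–(2) with $\Xi_p,\Psi\succ0$. Suppose that the design variables and scalars $\alpha,\beta,\lambda,\delta,\gamma,\epsilon\ge0$ satisfy $\mathcal Q\succ0$ and*

$$E'+\alpha F'+\beta S'+\lambda T'\preceq0, \tag{13}$$

$$J+\delta W\preceq0, \tag{14}$$

$$L\preceq0. \tag{15}$$

*Then a recovered pair $(Q,\kappa)$ exists, and every recovered pair has the following properties.*

*(i) If $\zeta(t_0)\in\mathcal E(Q)$, and $u_c\in\mathcal E_u$ and $x_p\in\mathcal E_n$ throughout $[t_0,t]$, then $\zeta(t)\in\mathcal E(Q)$.*

*(ii) The projection of $\mathcal E(Q)$ onto the plant states is $\mathcal E(X^{-1})$, and $\mathcal E(X^{-1})\subseteq\mathcal E_s$.*

*(iii) $\|T_{u_c\to z}\|_{H_\infty}\le\gamma$.*

*Proof:* Lemma 1 gives existence. Fix any recovered pair and use the state $\eta$.

(i) *Evaluate (13) at $v=(\eta,1,u_c)$.* Let $V:=Q[\zeta]=\mathcal Q[\eta]$. By (7), for almost all times,

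$$\begin{aligned}
E'[v]&=2\eta^\top\mathcal Q\dot\eta=\dot V, &\qquad S'[v]&=1-R[u_c-\bar u],\\
F'[v]&=V-1, & T'[v]&=1-\Xi_p[x_p-\bar\xi_p]+\Xi_p[Xp-\Xi_p^{-1}p].
\end{aligned}$$

The last identity holds because $\mathcal H^\top\eta=\bar\xi_p^\top\Xi_px_p$ and $\mathcal G[\eta]=\Xi_p[Xp+q]-\Xi_p[Xp-\Xi_p^{-1}p]$. On $[t_0,t]$ both $S'[v]$ and $T'[v]$ are nonnegative, so $\dot V+\alpha(V-1)\le0$. Integrating,

$$V(t)-1\le e^{-\alpha(t-t_0)}\big(V(t_0)-1\big)\le0.$$

(ii) *Evaluate (14) at $v=(X^{-1}x,\,1,\,-\Psi x)$*, where $x\in\mathbb R^{n_p}$. Then $W[v]=1-X^{-1}[x]$ and

$$J[v]=-2x^\top\Psi\bar\psi+2\Psi[x]+\Psi[\bar\psi]-1-\Psi[x]=\Psi[x-\bar\psi]-1.$$

If $x\in\mathcal E(X^{-1})$, then $J[v]\le-\delta W[v]\le0$, which says that $x\in\mathcal E_s$. By (6), the minimum of $Q[\zeta]$ for fixed $x_p$ is $X^{-1}[x_p]$, attained at $q=0$. This identifies the projection.

(iii) Let $\operatorname{Re}s>0$, with $s$ not an eigenvalue of $A$, and let $u,w\in\mathbb C^m$ be unit vectors. By linearity, (7) applies to the complex solution $u_c=e^{st}u$, $\zeta=e^{st}(sI-A)^{-1}Bu$. At $t=0$ it gives

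$$\mathcal A\eta+\mathcal Bu=s\mathcal Q\eta,\qquad \mathcal C_z\eta+D_zu=T_{u_c\to z}(s)u.$$

*Evaluate (15) at $v=(\eta,u,w)$:*

$$0\ge L[v]=2(\operatorname{Re}s)\,\mathcal Q[\eta]+2\operatorname{Re}\big(w^*T_{u_c\to z}(s)u\big)-2\gamma+\epsilon.$$

The first and last terms are nonnegative, so maximizing over $u$ and $w$ gives $\|T_{u_c\to z}(s)\|\le\gamma$. A rational matrix is unbounded near a pole. Hence $T_{u_c\to z}$ has no pole with $\operatorname{Re}s\ge0$, and the bound extends by continuity to the finitely many excluded points. ∎

**Remark 1 (Non-stealthy case).** If $\lambda=0$, the proof of (i) does not use $x_p\in\mathcal E_n$. The conclusion then holds for all attacks with values in $\mathcal E_u$, which is the variant in [1, Remark 3].

**Remark 2 (Correspondence with [1]).** Conditions (13)–(15) and $\mathcal Q\succ0$ are (23)–(26) in the arXiv version of [1]. There $X$ and $Y$ are printed as having the order of $\zeta$, but the block structure requires order $n_p$. The normal operation constraint is written there on $\zeta$ with zero weight on $x_f$, which is the same as $x_p\in\mathcal E_n$. The proof above does not divide by $\gamma$, so it also covers the value $\gamma=0$ that the statement allows.

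## V. Example

### A. Description of the system

Let $\dot x_p=-x_p+u_p$ be scalar, with $\Gamma_f=1$, $R=\tfrac12$, $\Xi_p=\tfrac14$, $\Psi=1$, and all ellipsoids centered at zero. Thus $|u_c|\le\sqrt2$, normal operation means $|x_p|\le2$, and safety means $|x_p|\le1$.

### B. Attack analysis

Without a filter, the input $u_c\equiv\sqrt2$ takes the plant from rest along $x_p=\sqrt2\,(1-e^{-t})$. This attack is stealthy and leaves the safe set.

### C. Attack prevention: synthesis of the filter

Take $X=1$, $Y=2$, $(\hat A_f,\hat B_f,\hat C_f,\hat D_f)=(-2,1,-1,1)$, $\alpha=\beta=\delta=1$, $\lambda=\epsilon=0$ and $\gamma=\tfrac23$. Then $\mathcal Q\succ0$, and (13)–(15) hold because

$$\begin{aligned}
-(E'+F'+S')[(p,q,\tau,u)]&=p^2+2\big(p+q-\tfrac12u\big)^2,\\
-(J+W)[(a,\tau,b)]&=(a+b)^2,\\
-L[(p,q,u,w)]&=\tfrac23\big(u-\tfrac32(p+q)\big)^2+\tfrac23\big(w+\tfrac32p\big)^2+\big(p+\tfrac32q\big)^2+\tfrac14q^2.
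\end{aligned}$$

The choice (12) gives the filter $\dot x_f=-2x_f+u_c$, $u_f=u_c-x_f$. By Theorem 1 and Remark 1, no input with $|u_c|\le\sqrt2$ can drive the state out of the ellipse $x_p^2+(x_p-x_f)^2\le1$, on which $|x_p|\le1$. The distortion is $T_{u_c\to z}(s)=-1/(s+2)$, with norm $\tfrac12\le\gamma$.

## VI. Conclusion

We have proved the filter synthesis theorem of [1] from one implicit model and three evaluations of quadratic forms. The hypotheses are unchanged, so the conditions remain sufficient ones for full-order filters and nondegenerate ellipsoids. A natural next step is to apply the same argument to the related designs in [4], [5], [7].
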